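\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\vA}{\mathbf A}
\newcommand{\vB}{\mathbf B}
\newcommand{\vS}{\mathbf S}
\newcommand{\vP}{\mathbf P}
\newcommand{\vZ}{\mathbf Z}
\newcommand{\vh}{\mathbf h}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\sK}{\mathsf K}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Av}{Av}

\title{Optimal Community Recovery from Multiple Sparse Networks\\
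without Edge Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communities that cannot be found in one sparse network can often be found
from many networks on the same nodes. The sharp theory of this phenomenon
assumes that the edges of each network are independent, which rules out
triangles, cliques and geometry. We remove this assumption. The networks are
independent of each other, but each may have any distribution that treats
the nodes of a community symmetrically. For any fixed number of equal
communities, we determine the exact minimax misclassification exponent, and
the sharp number of networks needed for exact recovery, in terms of the
degrees and the associativity of the networks. The exponent is given by a
Legendre transform of the ground state energy of the transverse-field Ising
model, and unions of cliques are the least favourable networks. It is
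attained in polynomial time by spectral clustering of a sum of adjacency
matrices, followed by one round of counting neighborhoods. The same algorithm
is optimal for every class of networks closed under induced subgraphs and
disjoint unions.
\end{abstract}

\section{Introduction}

Many data sets consist of several networks on one set of nodes, such as the
contacts of a population on different days or the collaborations of a group
of scientists in different years. The networks, also called layers, are often
so sparse that none of them determines the community structure. One then
wants to know how many layers are needed, and how they should be combined.

Bhattacharyya and Chatterjee \cite{BC18} proposed spectral clustering of a
trimmed sum of the adjacency matrices. They proved that it is consistent for
associative communities even if every layer has bounded average degree. One
of their main arguments for the method is that it is model agnostic. Their
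guarantee, however, is for block models, in which the edges of a layer are
independent.

The sharp results on the problem share this assumption. For a single block
model, the exact recovery threshold was found in \cite{ABH,MNS}. The minimax
misclassification exponent was found in \cite{ZZ} and attained efficiently in
\cite{GMZZ}. Multilayer versions of the exponent are in \cite{PC,CLM}, and
the detection threshold for a fixed number of sparse layers is in \cite{GHL}.
Layers that need not be associative are treated in \cite{BC20,LL}, and
dependence \emph{between} layers in \cite{BC20,ADL}.

A sparse graph with independent edges looks locally like a tree. A day of
contacts or a year of collaborations looks more like a union of small
cliques. Dependence \emph{within} a network has been studied for particular
mechanisms: superimposed triangles \cite{PMC}, correlated edges inside
communities \cite{YQ} and, recently, a multilayer probit model \cite{SZWW}.
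Chen and Hero \cite{CH} allow arbitrary graphs inside the communities, but
require independent edges between them. To our knowledge, neither an optimal
error rate nor a recovery threshold is known when the dependence is left
unspecified.

We determine both. We keep the edge probabilities of the dynamic stochastic
block model of \cite{BC18}, its independence across layers and its symmetry
within communities. Apart from a bound on the degree distribution, we
assume nothing else about the joint law of the edges of a layer.

\subsection{Contributions of this work}
\begin{itemize}
\item[(a)] We show that the minimax fraction of misclassified nodes is
$\exp\{-(1+o(1))\sum_t I(\mu_t)\}$, where $\mu_t$ measures the associativity
of layer $t$. Exact recovery of $n$ nodes has a sharp threshold at
$\sum_tI(\mu_t)=\log n$ (Theorem \ref{main}). The result also holds if the
layers are known to be, for instance, planar or triangle-free, with a
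function $I$ that depends on the class.
\item[(b)] We attain the exponent with a polynomial-time algorithm that fits
no parametric model. If the edges happen to be independent, the same
algorithm attains the optimal exponent of the symmetric block model
(Remark \ref{noloss}).
\item[(c)] We compute $I$. For unrestricted layers it is given by the largest
eigenvalues of explicit tridiagonal matrices (Theorem \ref{explicit}).
\end{itemize}
The main step is a deterministic inequality, Theorem \ref{affinity}. It
bounds, in any two-colored graph of bounded degree, how similar the
neighborhoods of the two color classes can be, given the number of
monochromatic edges. Its proof uses correlation inequalities for the
transverse-field Ising model. For (c) we use the extremal theorems of Sah,
Sawhney, Stoner and Zhao \cite{SSSZ}.

\subsection{Structure of the paper}
Section \ref{sec:alg} gives the model and the algorithms. Section
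\ref{sec:theory} states and proves the results, and Section \ref{sec:concl}
lists open questions. Three auxiliary lemmas are proved in the Appendix.

\section{Community Detection Algorithms}\label{sec:alg}

We observe simple undirected graphs $G^{(1)},\dots,G^{(T)}$ on the node set
$[n]$, with adjacency matrices $\vA^{(1)},\dots,\vA^{(T)}$. The nodes form
$K\ge2$ unknown communities $\cC_1,\dots,\cC_K$, each of size $m=n/K$. The
label vector is $z\in[K]^n$, and $\vZ$ is the $n\times K$ membership matrix.

\subsection{Notations}
For a graph $G$ we write $V(G)$, $E(G)$, $\vA_G$ and $|G|$ for its node set,
edge set, adjacency matrix and number of nodes. Adjacency is denoted by
$i\sim j$, and $\cB(i,r)$ is the set of nodes within distance $r$ of $i$.
Complete and complete bipartite graphs are $\sK_r$ and $\sK_{d,d}$. For a
sign vector $x$, the vector $x^i$ is $x$ with coordinate $i$ reversed. The
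spectral norm is $\|\cdot\|$. The loss $\err(\hat z,z)$ is the fraction of
nodes at which $\hat z$ and $z$ differ, minimized over renamings of the $K$
labels.

\subsection{Exchangeable Dynamic Block Model}
We say that the layers are \emph{exchangeable within communities} if
\begin{itemize}
\item[(M1)] $G^{(1)},\dots,G^{(T)}$ are independent, and
\item[(M2)] the law of each $G^{(t)}$ is invariant under every permutation of
$[n]$ that maps each community onto itself.
\end{itemize}
Different layers may have unrelated laws. By (M2) there are symmetric
$K\times K$ matrices $\vB^{(t)}$ with
\[
\pr\big(A^{(t)}_{ij}=1\big)=B^{(t)}_{z_iz_j},\qquad i\ne j .
\]
The dynamic stochastic block model is the case of independent edges. Other
examples are unions of cliques, regular graphs with a planted partition, and
geometric or degree-corrected graphs whose latent variables are drawn afresh
in each layer. One may also take \emph{any} graph whose nodes are split into
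$K$ equal parts, and map the parts onto the communities by uniformly random
bijections. Every law satisfying (M2) is a mixture of laws of this last kind.

The parameter space has three ingredients. The first is a nonempty class
$\cG$ of finite graphs that is closed under isomorphisms, induced subgraphs
and disjoint unions. The main example is the class of all graphs. The second
is a probability distribution $\nu$ on $\{0,1,2,\dots\}$ with finite mean.
The third is a sequence of real numbers $\mu_1,\dots,\mu_T$. Let $\cP$ be the
set of all pairs $(z,\pr)$ that satisfy (M1), (M2) and, for each $t$,
\begin{itemize}
\item[(A1)] $G^{(t)}\in\cG$ almost surely;
\item[(A2)] the degree of each node in $G^{(t)}$ is stochastically dominated
by $\nu$;
\item[(A3)] the smallest eigenvalue of $m\vB^{(t)}$ is at least $\mu_t$.
\end{itemize}
For the point mass $\nu=\delta_d$, (A2) says that all degrees are at most
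$d$. Poisson and power-law distributions with finite mean are also allowed.
Condition (A3) measures associativity as in \cite{BC18}. If $K=2$, a layer is
$d$-regular, and a fraction $(1+\lambda)/2$ of its edges lie inside
communities, then the eigenvalue in (A3) is $\lambda d+o(1)$.

\subsection{Spectral Clustering of a Sum of Truncated Layers}
The first stage is the method of \cite{BC18} with two changes. Large degrees
are removed layer by layer, and only a vanishing fraction of the layers is
used.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1:} Initial spectral clustering\\
\textbf{Input:} $\vA^{(1)},\dots,\vA^{(T)}$; the number $K$; a degree cap
$D$.\\
\textbf{Output:} Truncated layers, a set $\cT_0\subset[T]$ and labels
$\tilde z$.
\begin{enumerate}
\item In each layer, delete all edges at nodes whose degree in that layer
exceeds $D$.
\item Choose a uniformly random set $\cT_0$ of $\lceil\sqrt T\rceil$ layers
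and add their adjacency matrices.
\item Compute the $K$ eigenvectors of the sum with largest absolute
eigenvalues.
\item Obtain $\tilde z$ by applying a constant-factor approximate $K$-means
algorithm to the rows of the $n\times K$ matrix of eigenvectors.
\end{enumerate}}}

\subsection{Refinement by Counting Neighborhoods}
Let $G$ be a graph, $y$ a labeling of its nodes and $R$ a positive integer.
The \emph{type} $\tau_i$ of a node $i$ is the isomorphism class of the graph
induced on $\cB(i,R)$, rooted at $i$, in which every node \emph{except the
root} carries its label. Put
\[
N_a(\tau)=\#\{i:\ y_i=a,\ \tau_i=\tau\}.
\]
These counts estimate what a layer looks like from a node of community $a$.
The second stage uses them as likelihoods and multiplies across layers.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 2:} Refinement\\
\textbf{Input:} The output of Algorithm 1; a radius $R$.\\
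\textbf{Output:} Labels $\hat z$.
\begin{enumerate}
\item For each $t\notin\cT_0$, compute the types $\tau^{(t)}_i$ and the
counts $N^{(t)}_a(\tau)$ in the truncated layer $t$ labeled by $\tilde z$.
\item For each node $i$, let $\hat z_i$ be a label $a\in[K]$ that maximizes
\[
\prod_{t\notin\cT_0}\Big(N^{(t)}_a\big(\tau^{(t)}_i\big)+\sqrt n\Big).
\]
\end{enumerate}}}

\medskip
For fixed $K$, $D$ and $R$ there are finitely many types, and Algorithm 2
takes $O(nT)$ operations. Refining a spectral estimate node by node is a
familiar strategy \cite{MNS,GMZZ}. There the refinement counts the labels of
the neighbors of a node. Remark \ref{vote} shows that this does not suffice
here.

\section{Theoretical Justification}\label{sec:theory}

\subsection{Minimax optimality of the labels $\hat z$}

For a graph $G$ and a probability distribution $p$ on $\{\pm1\}^{V(G)}$, put
\begin{equation}\label{rhomu}
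\rho(G,p)=\frac1{|G|}\sum_{v\in V(G)}\sum_x\sqrt{p(x)p(x^v)},\qquad
\mu(G,p)=\frac1{|G|}\sum_xp(x)\,x^\top\vA_Gx .
\end{equation}
The first quantity is a Hellinger affinity. It measures how hard it is to
guess one label from all the others. The second measures associativity.

Call $G$ \emph{admissible} if $G\in\cG$ and its empirical degree distribution
is stochastically dominated by $\nu$. Let $\bar d$ be the supremum of the
average degrees of admissible graphs. For $\mu<\bar d$ define
\begin{equation}\label{Idef}
\rho^*(\mu)=\sup\{\rho(G,p):\ G\text{ admissible},\ \mu(G,p)\ge\mu\},
\qquad I(\mu)=-\log\rho^*(\mu).
\end{equation}
We evaluate this supremum in Section \ref{sec:explicit}.

\begin{thm}\label{main}
Fix $K$, $\cG$, $\nu$ and constants $0<\underline\mu\le\bar\mu<\bar d$.
Suppose that
\begin{itemize}
\item $n\to\infty$ and $T\to\infty$, at arbitrary relative rates;
\item $|\mu_t|\le\bar\mu$ for all $t$, and
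$\sum_t\mu_t\ge\underline\mu\,T$.
\end{itemize}
Put $J=\sum_{t=1}^TI(\mu_t)$ and let $\eps\in(0,1)$.
\begin{itemize}
\item[(a)] There are constants $D$ and $R$ for which the output of
Algorithm 2 satisfies
\[
\sup_{\cP}\ \pr\Big(\err(\hat z,z)>e^{-(1-\eps)J}\Big)\to0 .
\]
\item[(b)] If $(1+\eps)J\le\log n$, then, with the infimum taken over all
estimators,
\[
\inf_{\check z}\ \sup_{\cP}\ \pr\Big(\err(\check z,z)>e^{-(1+\eps)J}\Big)\to1 .
\]
\end{itemize}
In particular, if $\liminf J/\log n>1$, all labels are recovered in polynomial
time with probability $1-o(1)$, uniformly over $\cP$. If
$\limsup J/\log n<1$, every estimator fails to recover them with probability
$1-o(1)$ for some member of $\cP$.
\end{thm}

\begin{rem}
Associativity is required only on average. Most of the $\mu_t$ may be zero,
and some may be negative. The algorithm uses $\cG$, $\nu$ and $(\mu_t)$ only
through the requirement that $D$, and then $R$, be large enough.
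\end{rem}

\subsubsection{Proof of Theorem \ref{main}(a)}
The proof rests on three lemmas and on Theorem \ref{affinity}. We begin with
the dual form of \eqref{Idef}. On functions $\phi$ of $x\in\{\pm1\}^{V(G)}$
let $(F_v\phi)(x)=\phi(x^v)$, and for $\theta\ge0$ let
\[
H_{G,\theta}=\sum_{v\in V(G)}F_v+\theta\sum_{uv\in E(G)}x_ux_v .
\]
Up to sign, this is the Hamiltonian of the ferromagnetic transverse-field
Ising model on $G$. Its off-diagonal entries are nonnegative, so its top unit
eigenvector has the form $\sqrt p$. Therefore
\begin{equation}\label{energy}
\cE(G,\theta):=\frac{\lambda_{\max}(H_{G,\theta})}{|G|}
=\max_p\Big\{\rho(G,p)+\frac\theta2\,\mu(G,p)\Big\}.
\end{equation}
Let $\cE^*(\theta)$ be the supremum of $\cE(G,\theta)$ over admissible $G$.

\begin{lem}\label{dual}
\begin{itemize}
\item[(i)] On $(-\infty,\bar d)$ the function $\rho^*$ is nonincreasing,
concave and continuous. It equals $1$ for $\mu\le0$, and
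$\sqrt{1-\mu/\bar d}\le\rho^*(\mu)<1$ for $\mu>0$.
\item[(ii)] $\rho^*(\mu)=\min_{\theta\ge0}\{\cE^*(\theta)-\theta\mu/2\}$, and
the minimum is attained at some $\theta\le2/(\bar d-\mu)$.
\item[(iii)] Let $G\in\cG$ be a random graph on a fixed node set, in which
each degree is stochastically dominated by $\nu$. Then
$\E\,\cE(G,\theta)\le\cE^*(\theta)$.
\end{itemize}
\end{lem}

By (i), $I$ is convex and nondecreasing. Hence
$TI(\underline\mu)\le J\le TI(\bar\mu)$, and $J$ is of order $T$.

The next lemma shows that spectral clustering of the sum remains consistent
without edge independence.

\begin{lem}\label{conc}
Suppose that (M1) and (M2) hold and that all degrees are at most $D$. Let
$\vS=\sum_t\vA^{(t)}$ and $\vP=\vZ\big(\sum_t\vB^{(t)}\big)\vZ^\top$. Then
$\|\vS-\vP\|/T\to0$ in probability as $n,T\to\infty$, uniformly over all such
models.
\end{lem}

The error of the second stage is governed by the empirical affinities
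\[
\hat\rho^{\,ab}_R(G,z)=\frac1m\sum_\tau\sqrt{N_a(\tau)N_b(\tau)},
\]
where types and counts are computed with the true labels $z$.

\begin{lem}\label{refine}
Suppose that (M1) and (M2) hold. Condition on $\cT_0$ and $\tilde z$, and
suppose that $\tilde z$ differs from $z$ at no more than $\delta n$ nodes,
where $\delta\le1/(2K)$. There is $C=C(K,D,R)$ such that, for every $a$ and
every $i\in\cC_a$,
\[
\pr(\hat z_i\ne a\mid\cT_0,\tilde z)\le\sum_{b\ne a}\ \prod_{t\notin\cT_0}
\Big(\E\,\hat\rho^{\,ab}_R(G^{(t)},z)+C\big(\sqrt\delta+n^{-1/4}\big)\Big),
\]
where $G^{(t)}$ denotes the truncated layer.
\end{lem}

It remains to bound the affinity of an arbitrary layer. For a graph $G$
labeled by $x\in\{\pm1\}^{V(G)}$, write
\[
\hat\rho_R(G,x)=\frac2{|G|}\sum_\tau\sqrt{N_+(\tau)N_-(\tau)} .
\]

\begin{thm}\label{affinity}
For all $D$, $\bar\theta$ and $\eta>0$ there is $R_0$ with the following
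property. For every graph $G$ of maximum degree at most $D$, every
$x\in\{\pm1\}^{V(G)}$, every $\theta\in[0,\bar\theta]$ and every $R\ge R_0$,
\[
\hat\rho_R(G,x)+\frac\theta2\cdot\frac{x^\top\vA_Gx}{|G|}
\le\cE(G,\theta)+\eta .
\]
\end{thm}

\begin{rem}
Theorem \ref{affinity} does not follow from \eqref{energy}. It concerns the
local statistics of a single labeling, whereas \eqref{energy} concerns
distributions on labelings of the whole graph. One cannot pass between the
two by cutting $G$ into bounded pieces, because in an expander this removes a
positive fraction of the edges.
\end{rem}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Fix $\eta\in(0,\underline\mu/4)$ and put
$\bar\theta=2/(\bar d-\bar\mu)$. By (A2), truncation deletes at most
$n\sum_{k>D}k\nu_k$ edges from a layer in expectation. So for large $D$ it
changes each $m\vB^{(t)}$ by at most $\eta$ in norm. It preserves (M1), (M2),
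(A1) and (A2). From now on the layers are truncated, and (A3) holds with
$\mu_t-\eta$. Take $R$ from Theorem \ref{affinity}.

By Chebyshev's inequality,
$\sum_{t\in\cT_0}(\mu_t-\eta)\ge\underline\mu|\cT_0|/2$ with probability
$1-o(1)$. On this event the matrix $\vP$ formed from the layers in $\cT_0$
has rank $K$, and its smallest nonzero eigenvalue $\gamma$ is at least
$\underline\mu|\cT_0|/2$. By \cite[Lemmas 5.1 and 5.3]{LR},
$\err(\tilde z,z)\le C_K\|\vS-\vP\|^2/\gamma^2$ whenever the right side is
small enough. Lemma \ref{conc} now gives $\err(\tilde z,z)\to0$ in
probability. We name the communities so as to match $\tilde z$.

Fix $t$ and $a\ne b$. Let $G$ be the graph induced by $G^{(t)}$ on
$\cC_a\cup\cC_b$, and let $x$ equal $1$ on $\cC_a$ and $-1$ on $\cC_b$. The
type of a node in $(G,x)$ is a function of its type in $(G^{(t)},z)$. By the
Cauchy--Schwarz inequality, merging types cannot decrease an affinity. Thus
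$\hat\rho^{\,ab}_R(G^{(t)},z)\le\hat\rho_R(G,x)$. Moreover, for large $n$,
\[
\frac{\E\,x^\top\vA_Gx}{2m}
=\frac m2\big(B^{(t)}_{aa}+B^{(t)}_{bb}-2B^{(t)}_{ab}\big)
-\frac12\big(B^{(t)}_{aa}+B^{(t)}_{bb}\big)\ge\mu_t-2\eta .
\]
Let $\theta_t\le\bar\theta$ be the minimizer in Lemma \ref{dual}(ii) at
$\mu_t$. Theorem \ref{affinity} and Lemma \ref{dual}(iii) give
\[
\E\,\hat\rho^{\,ab}_R(G^{(t)},z)
\le\cE^*(\theta_t)-\frac{\theta_t}2(\mu_t-2\eta)+\eta
\le\rho^*(\mu_t)+(\bar\theta+1)\eta .
\]
By Lemma \ref{refine}, with probability $1-o(1)$,
\[
\E[\err(\hat z,z)\mid\cT_0,\tilde z]
\le K\prod_{t\notin\cT_0}\big(\rho^*(\mu_t)+(\bar\theta+2)\eta\big)
\le\exp\Big(-J+\frac{(\bar\theta+2)\eta}{\rho^*(\bar\mu)}\,T+o(T)\Big).
\]
For small $\eta$ and large $T$ this is at most $e^{-(1-\eps/2)J}$. Markov's
inequality completes the proof.
\end{proof}

\begin{rem}\label{noloss}
Lemma \ref{refine} involves the affinities of the actual model, so the
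algorithm adapts to easier models. Suppose that the edges are independent,
and that $m\vB^{(t)}$ has bounded entries, equal to $\alpha_t$ on the
diagonal and $\beta_t$ elsewhere. Merge all types whose roots have the same
number of neighbors of each label. By Jensen's inequality,
$\E\hat\rho^{\,ab}_R$ is at most the affinity between the laws of these
numbers for a node of $\cC_a$ and a node of $\cC_b$. As $n$ and $D$ grow, the
two laws approach products of Poisson laws, whose affinity is
$\exp\{-(\sqrt{\alpha_t}-\sqrt{\beta_t})^2\}$. So part (a) holds with $J$
replaced by $\sum_t(\sqrt{\alpha_t}-\sqrt{\beta_t})^2$, which is the optimal
exponent for that model \cite{ZZ,PC}.
\end{rem}

\subsubsection{Proof of Theorem \ref{affinity}}

For any real function $f$ on types,
$2\sqrt{N_+N_-}\le N_+e^{-f}+N_-e^{f}$. Summing over types gives a bound
familiar from boosting \cite{SS}:
\begin{equation}\label{amgm}
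|G|\,\hat\rho_R(G,x)\le\sum_{i}e^{-x_if(\tau_i)} .
\end{equation}
So it suffices to exhibit one good $f$. To see where it comes from, let
$\psi$ be the positive top eigenvector of $H_{G,\theta}$. For \emph{every}
$x$, the eigenvalue equation reads
\[
\sum_i\frac{\psi(x^i)}{\psi(x)}+\frac\theta2x^\top\vA_Gx=|G|\,\cE(G,\theta).
\]
The ratio $\psi(x^i)/\psi(x)$ has the form $e^{-x_if_i}$ with $f_i$ free of
$x_i$. This is a weighted relative of the one-inclusion prediction rule
\cite{HLW}. But $f_i$ depends on the whole graph and on all the other labels.
We replace $\psi$ by a partition function on a ball around $i$ with plus
boundary conditions, and show that the identity survives as an approximate
inequality.

\medskip\noindent\textbf{Path measures.}
Write $V=V(G)$. For $U\subset V$ and a field $\vh\in[0,\infty)^U$ put
\[
W(y)=\theta\sum_{uv\in E(G):\ u,v\in U}y_uy_v+\sum_{u\in U}h_uy_u,
\qquad H=\sum_{u\in U}(F_u-1)+W .
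\]
Let $X_u(s)$, $u\in U$, be independent sign-valued processes that start from
$x_u$ and change sign at rate one. For $\beta\ge0$ the Feynman--Kac formula
gives
\begin{equation}\label{FK}
\Xi(x):=\E_x\exp\Big(\int_0^\beta W(X(s))\,ds\Big)=(e^{\beta H}\one)(x).
\end{equation}
The \emph{path measure} is the law of $(X(s))_{s\le\beta}$ tilted by this
exponential; see \cite{BG} for background. We use two cases.
\begin{itemize}
\item $\av{\cdot}_U$ is expectation under the path measure on $U$ with start
$x$ and field $h_u=\theta\,\#\{v\notin U:v\sim u\}$. We set $X_v\equiv1$ for
$v\notin U$, so the field is the interaction with these frozen paths.
\item $[\,\cdot\,]_{\vh}$ is expectation under the path measure on $V$ with
start $\one$ and field $\vh$.
\end{itemize}
If time is restricted to a fine grid and the integral is replaced by a
Riemann sum, a path measure becomes a finite Ising model with ferromagnetic
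pair couplings. The start acts as a field on the first time slice, with the
signs of $x$ and a magnitude that does not depend on $x$. The following
classical inequalities therefore hold, by dominated convergence as the mesh
tends to zero. We apply them only to functions of $X(\beta)$ and to bounded
functionals that are continuous in $L^1[0,\beta]$.
\begin{itemize}
\item[(F1)] (FKG \cite{FKG}.) If $\Phi$ is increasing, then $\av\Phi_U$ is
nonincreasing in $U$, and $[\Phi]_{\vh}$ is nondecreasing in $\vh$.
\item[(F2)] (Griffiths--Ginibre \cite{Gin}.) The mean of
$X_i(\beta)X_j(\beta)$ does not decrease if the start is replaced by $\one$,
edges are added, and nonnegative fields are increased. Also
$[X_i(\beta)]_{\vh}\ge0$.
\item[(F3)] (GHS \cite{GHS}.) For $\vh,\mathbf g\ge0$, the map
$a\mapsto[X_i(\beta)]_{\vh+a\mathbf g}$ is concave on $[0,\infty)$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{affinity}]
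Fix $L>0$, $h>0$ and a positive integer $M$. Constants $C$ may depend on $D$,
$\bar\theta$ and $L$, but on nothing else. Let $\Av$ denote the average over
uniform $r\in\{1,\dots,M\}$ and uniform $\beta\in[0,L]$. Let
$\Xi_{i,r,\beta}$ be the function \eqref{FK} that belongs to
$\av\cdot_{\cB(i,r)}$, and put
\[
w_{i,r,\beta}=\frac{\Xi_{i,r,\beta}(x^i)}{\Xi_{i,r,\beta}(x)},\qquad
f_i=-x_i\Av\log w_{i,r,\beta}.
\]
Reversing $x_i$ inverts $w_{i,r,\beta}$, so $f_i$ does not depend on $x_i$.
Hence $f_i$ is a function of the type $\tau_i$ when $R\ge R_0:=M+1$. By
\eqref{amgm} and Jensen's inequality,
\begin{equation}\label{start}
|G|\,\hat\rho_R(G,x)\le\sum_i\Av w_{i,r,\beta}.
\end{equation}

\medskip\noindent\textbf{1. A local conservation law.}
For a node $u$, and for $i\sim j$, define
\begin{align*}
\Delta_u(s)&=\exp\Big(-2\theta\int_s^\beta X_u(s')\sum_{v\sim u}X_v(s')\,ds'\Big),\\
\Upsilon_{ij}&=\theta\int_0^\beta X_i(s)X_j(s)\big(\Delta_j(s)-\Delta_i(s)\big)\,ds .
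\end{align*}
Note that $\Upsilon_{ji}=-\Upsilon_{ij}$. We claim that
\begin{equation}\label{conserve}
w_{i,r,\beta}+\frac\theta2\sum_{j\sim i}x_ix_j
=1+\frac\theta2\sum_{j\sim i}\av{X_i(\beta)X_j(\beta)}_{\cB(i,r)}
+\sum_{j\sim i}\av{\Upsilon_{ij}}_{\cB(i,r)} .
\end{equation}
Let $H$ be the operator that belongs to $\av\cdot_{\cB(i,r)}$, and let
$O=F_i+\frac\theta2\sum_{j\sim i}y_iy_j$. Since $r\ge1$, all neighbors of $i$
lie in the ball and $h_i=0$. Multiplication by $y_iy_j$ anticommutes with
$F_i$ and $F_j$, and commutes with the other $F_u$. Thus
\[
OH-HO=-2\theta\sum_{j\sim i}y_iy_jF_i+\theta\sum_{j\sim i}y_iy_j(F_i+F_j)
=\theta\sum_{j\sim i}y_iy_j(F_j-F_i).
\]
Apply the identity
\[
Oe^{\beta H}=e^{\beta H}O+\int_0^\beta e^{sH}(OH-HO)e^{(\beta-s)H}\,ds
\]
to the function $\one$, evaluate at $x$, and divide by
$\Xi_{i,r,\beta}(x)$. The left side becomes the left side of
\eqref{conserve}. The term $e^{\beta H}O$ gives the first two terms on the
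right. To treat the integral, observe that starting from $y^u$ is the same as
starting from $y$ and reversing the whole path of $u$. This reversal adds
$-2\theta X_u\sum_{v\sim u}X_v$ to $W$. By the Markov property,
\[
\frac{\big(e^{sH}y_iy_jF_ue^{(\beta-s)H}\one\big)(x)}{\Xi_{i,r,\beta}(x)}
=\av{X_i(s)X_j(s)\Delta_u(s)}_{\cB(i,r)},\qquad u\in\{i,j\}.
\]
This proves \eqref{conserve}.

\medskip\noindent\textbf{2. The antisymmetric terms nearly cancel.}
Fix an edge $ij$ and $\beta\le L$. The functional $\Upsilon_{ij}$ depends only
on the paths in $\cB(i,2)$, and
\[
|\Upsilon_{ij}(X)-\Upsilon_{ij}(X')|
\le C\sum_{u\in\cB(i,2)}\int_0^\beta|X_u(s)-X'_u(s)|\,ds .
\]
Put $\Phi=\sum_{u\in\cB(i,2)}\int_0^\beta X_u(s)\,ds$. Then
$C\Phi+\Upsilon_{ij}$ and $C\Phi-\Upsilon_{ij}$ are both increasing. By (F1),
whenever $U\subset U'$,
\[
\big|\av{\Upsilon_{ij}}_U-\av{\Upsilon_{ij}}_{U'}\big|
\le C\big(\av\Phi_U-\av\Phi_{U'}\big).
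\]
Both $\cB(i,r)$ and $\cB(j,r)$ contain $\cB(i,r-1)$ and are contained in
$\cB(i,r+1)$. Comparing each of them with $\cB(i,r-1)$ gives
\[
\big|\av{\Upsilon_{ij}}_{\cB(i,r)}+\av{\Upsilon_{ji}}_{\cB(j,r)}\big|
\le2C\big(\av\Phi_{\cB(i,r-1)}-\av\Phi_{\cB(i,r+1)}\big).
\]
The right side telescopes in $r$, and $\Phi$ is bounded. Summing over the
edges,
\begin{equation}\label{current}
\Av\sum_i\sum_{j\sim i}\av{\Upsilon_{ij}}_{\cB(i,r)}\le\frac{C|G|}M .
\end{equation}

\medskip\noindent\textbf{3. Removing the labels and the boundary.}
Again fix an edge $ij$ and $\beta\le L$. Let $\mathbf g_r$ equal $\theta D$ at
the nodes at distance exactly $r$ from $i$, and zero elsewhere. It dominates
the field in $\av\cdot_{\cB(i,r)}$. By (F2),
\[
\av{X_i(\beta)X_j(\beta)}_{\cB(i,r)}
\le[X_i(\beta)X_j(\beta)]_{h\one+\mathbf g_r}.
\]
Put $\Psi(\vh)=[X_i(\beta)+X_j(\beta)]_{\vh}$. The function $y_i+y_j-y_iy_j$
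is increasing on $\{\pm1\}^2$, so (F1) gives
\[
[X_i(\beta)X_j(\beta)]_{h\one+\mathbf g_r}
\le[X_i(\beta)X_j(\beta)]_{h\one}+\Psi(h\one+\mathbf g_r)-\Psi(h\one).
\]
We control the last difference by concavity in the field, as Dembo and
Montanari \cite{DM} do for the classical Ising model on trees. The vectors
$\mathbf g_r$ have disjoint supports, and $\nabla\Psi\ge0$ by (F1). Two
applications of (F3) give
\[
\sum_{r=1}^M\big(\Psi(h\one+\mathbf g_r)-\Psi(h\one)\big)
\le\theta D\,\one^\top\nabla\Psi(h\one)
\le\theta D\,\frac{\Psi(h\one)-\Psi(0)}h\le\frac{4\theta D}h .
\]
Therefore
\begin{equation}\label{compare}
\Av\frac\theta2\sum_i\sum_{j\sim i}\av{X_i(\beta)X_j(\beta)}_{\cB(i,r)}
\le\frac\theta L\int_0^L\sum_{ij\in E(G)}[X_i(\beta)X_j(\beta)]_{h\one}\,d\beta
+\frac{C|G|}{hM}.
\end{equation}

\medskip\noindent\textbf{4. The top eigenvalue.}
Let $\Xi_\beta$ be the quantity \eqref{FK} for $U=V$, field $h\one$ and start
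$\one$. By (F2),
\[
\frac d{d\beta}\log\Xi_\beta=[W(X(\beta))]_{h\one}
\ge\theta\sum_{ij\in E(G)}[X_i(\beta)X_j(\beta)]_{h\one}.
\]
So the first term on the right of \eqref{compare} is at most
$L^{-1}\log\Xi_L$. The constant function $\one$ has Euclidean norm
$2^{|G|/2}$, and hence
\[
\Xi_L\le2^{|G|/2}\exp\big\{L|G|\,(\cE(G,\theta)-1+h)\big\}.
\]
Now sum \eqref{conserve} over $i$, apply $\Av$, and use \eqref{start},
\eqref{current} and \eqref{compare}. The result is
\[
\hat\rho_R(G,x)+\frac\theta2\cdot\frac{x^\top\vA_Gx}{|G|}
\le\cE(G,\theta)+h+\frac{\log2}{2L}+\frac{C(1+1/h)}M .
\]
Choose $h$ small and $L$ large, and then $M$ large.
\end{proof}

\subsubsection{Proof of Theorem \ref{main}(b)}

\begin{proof}
Since $J$ is of order $T$, we have $T=O(\log n)$. Fix a small $\eta>0$. The
function $\rho^*$ is positive and uniformly continuous near
$[-\bar\mu,\bar\mu]$. So there are $\eta'>0$ and a finite list of pairs,
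independent of $n$ and $T$, from which we can choose for each $t$ an
admissible graph $\Gamma_t$ and a law $p_t$ with
\begin{equation}\label{gadget}
\mu(\Gamma_t,p_t)\ge\mu_t+\eta',\qquad
\rho(\Gamma_t,p_t)\ge e^{-\eta}\rho^*(\mu_t).
\end{equation}
The map $p\mapsto\rho(\Gamma,p)$ is concave and is maximized by the uniform
law. After symmetrizing, mixing in a little of the uniform law and decreasing
$\eta'$, we may assume that $p_t(y)=p_t(-y)>0$ for all $y$. Constants below
may depend on the list.

\medskip\noindent\textbf{1. The model.}
Fix $\cC_3,\dots,\cC_K$, and let $V_0$ be the set of the other $2m$ nodes.
Call a sign vector \emph{balanced} if its coordinates sum to zero. Let $x$ be
uniform among balanced vectors on $V_0$. Its signs define $\cC_1$ and
$\cC_2$.

Given $x$, the layers are generated independently. For layer $t$, take a
template on $2m$ positions that consists of $\lfloor2m/|\Gamma_t|\rfloor$
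disjoint copies of $\Gamma_t$ and some isolated positions. Let $q_t$ be the
product law that gives each copy a sign pattern from $p_t$, and each isolated
position a uniform sign. Draw $\xi_t$ from $q_t$ conditioned to be balanced.
Draw a uniform bijection $\sigma_t$ from $V_0$ to the positions, subject to
$\xi_t\circ\sigma_t=x$, and use it to place the template on $V_0$. Inside each
of the other communities, independently place $\lfloor m/|\Gamma_t|\rfloor$
disjoint copies of $\Gamma_t$ uniformly at random.

By the local limit theorem, $q_t$ gives mass at least $c/\sqrt n$ to the
balanced vectors. So by Hoeffding's inequality the following holds with
probability $1-o(1)$: for all $t$ and $y$, the fraction of copies on which
$\xi_t$ shows the pattern $y$ is within $n^{-1/4}$ of $p_t(y)$. We then call
$\xi=(\xi_t)$ \emph{typical}.

For each $x$, this model lies in $\cP$ when $n$ is large. Conditions (M1),
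(M2) and (A1) are clear. By the sign symmetry of $p_t$, the position of any
given node is uniform, which gives (A2). For (A3), note that
$m\vB^{(t)}\succeq m^{-1}\vZ^\top(\E\vA^{(t)})\vZ$. The latter matrix is
diagonal apart from a $2\times2$ block with equal diagonal entries. The vector
$(1,-1,0,\dots,0)$ has eigenvalue $\mu(\Gamma_t,p_t)+o(1)$. The other
eigenvalues are within $o(1)$ of the average degree of $\Gamma_t$, which is at
least $\mu(\Gamma_t,p_t)$. Now use \eqref{gadget}.

We reveal $V_0$ and all the $\sigma_t$ to the estimator, which can only help
it. The posterior law of $x$ on balanced vectors is then proportional to
\[
Q(x)=\prod_tq_t(x\circ\sigma_t^{-1}).
\]
This formula defines $Q$ on all sign vectors. Call $i$ \emph{unstable} for
$x$ if $Q(x^i)\ge Q(x)$.

\medskip\noindent\textbf{2. There are many unstable nodes.}
Condition on $x$ and on a typical $\xi$. Then
$\log\{Q(x^i)/Q(x)\}=\sum_tY_{it}$ with independent summands. If $\sigma_t(i)$
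is node $v$ of a copy with pattern $y$, then
$Y_{it}=\log\{p_t(y^v)/p_t(y)\}$. Each pair $(v,y)$ with $y_v=x_i$ occurs with
probability $(2+o(1))p_t(y)/|\Gamma_t|$.

Let $Y^*_t$ be independent variables of the same form, with $v$ uniform and
$y\sim p_t$ drawn independently. By sign symmetry, $Y_{it}$ takes each value
with at least $e^{-\eta}$ times the probability that $Y_t^*$ does. We have
$\E e^{Y^*_t/2}=\rho(\Gamma_t,p_t)$. Tilting by $e^{Y_t^*/2}$ gives $(v,y)$ a
weight proportional to $\sqrt{p_t(y)p_t(y^v)}$, which makes $Y_t^*$ symmetric.
As these variables are bounded, $0\le\sum_tY_t^*\le C\sqrt T$ has tilted
probability at least $1/4$. Undoing the tilt,
\[
\pr(i\text{ is unstable}\mid x,\xi)
\ge\frac14e^{-\eta T-C\sqrt T}\prod_t\rho(\Gamma_t,p_t)\ge e^{-J-3\eta T}
\]
for large $T$.

Put $N=ne^{-(1+\eps/2)J}$, which tends to infinity. If $\eta$ is small, the
expected number of unstable nodes in each of $\cC_1$ and $\cC_2$ is at least
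$2N$. For distinct $i,j$ in one community, the joint law of their positions in
all layers has density at most $(m/(m-1))^T=1+o(1)$ with respect to the
product of its marginals. By Chebyshev's inequality, with probability $1-o(1)$
both communities contain at least $N$ unstable nodes. In that case call $x$
\emph{rich}.

\medskip\noindent\textbf{3. The posterior is spread out.}
Put $k=ne^{-(1+\eps)J}\ge1$. Fix the data and any $u\in\{\pm1\}^{V_0}$. Let
$\mathcal X$ be the set of rich balanced vectors within Hamming distance $k$
of $u$.

A node shares a copy with at most $CT$ other nodes over all layers. So each
$x\in\mathcal X$ has at least $(N-k)(N-k-CT)$ pairs $(i,j)$ of unstable nodes
that never share a copy and satisfy $x_i=u_i=1$ and $x_j=u_j=-1$. Reversing
both coordinates gives a balanced $x'$ with
\[
\frac{Q(x')}{Q(x)}=\frac{Q(x^i)}{Q(x)}\cdot\frac{Q(x^j)}{Q(x)}\ge1 .
\]
A given $x'$ arises in at most $(k+2)^2$ ways, because $i$ and $j$ are among
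the at most $k+2$ coordinates where it differs from $u$. Hence the posterior
mass of $\mathcal X$ is at most
\[
\frac{(k+2)^2}{(N-k)(N-k-CT)} .
\]
This tends to zero, since $N/k=e^{\eps J/2}$.

If $\err(\check z,z)\le k/n$, then $x$ is within distance $k$ of one of the
$K$ vectors $(2\cdot\mathbf 1\{\check z_i=a\}-1)_{i\in V_0}$, $a\in[K]$. By
Steps 2 and 3 this event has probability $o(1)$ under the prior, uniformly over
all estimators. This proves (b).
\end{proof}

\subsection{The least favourable networks}\label{sec:explicit}

By Lemma \ref{dual}(ii),
\[
I(\mu)=-\log\min_{\theta\ge0}\Big\{\cE^*(\theta)-\frac{\theta\mu}2\Big\},
\]
so it is enough to find $\cE^*$. Let $\Lambda_r(\theta)$ be the largest
eigenvalue of the symmetric tridiagonal matrix indexed by $j=0,\dots,r$ whose
entries are
\[
\frac\theta2\big((r-2j)^2-r\big)\ \text{ at }(j,j),\qquad
\sqrt{(j+1)(r-j)}\ \text{ at }(j,j+1).
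\]

\begin{thm}\label{explicit}
\begin{itemize}
\item[(a)] If $\cG$ is the class of all graphs, then $\bar d$ is the mean of
$\nu$, and
\[
\cE^*(\theta)=\sum_{k\ge0}\nu_k\,\cE(\sK_{k+1},\theta)
=\sum_{k\ge0}\nu_k\,\frac{\Lambda_{k+1}(\theta)}{k+1}.
\]
\item[(b)] If $\cG$ is the class of triangle-free graphs and $\nu=\delta_d$,
then $\cE^*(\theta)=\cE(\sK_{d,d},\theta)$.
\end{itemize}
\end{thm}

\begin{rem}
Consider arbitrary layers of degree at most $d$, with $\mu_t=\lambda d$ for
some $\lambda\in(0,1)$. The sharp threshold for exact recovery is
\[
T=\frac{\log n}{I},\qquad
e^{-I}=\min_{\theta\ge0}
\Big\{\frac{\Lambda_{d+1}(\theta)}{d+1}-\frac{\theta\lambda d}2\Big\},
\]
for every fixed $K$. For $d=1$ this gives $e^{-I}=\sqrt{1-\lambda^2}$. For
$d=2$ it gives
\[
e^{-I}=\tfrac12\sqrt{1-\lambda}\,\big(\sqrt{1+3\lambda}+\sqrt{1-\lambda}\big).
\]
\end{rem}

\begin{rem}
With two communities, independent edges and mean degree $d$, one layer
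contributes $d(1-\sqrt{1-\lambda^2})$ to the exponent. Second-order
perturbation theory gives
$\cE(\sK_{d+1},\theta)=1+d\theta^2/8+O(\theta^3)$, and so
$I\sim d\lambda^2/2$ as $\lambda\to0$. For weak layers, dependence therefore
costs nothing to first order. On the other hand,
$I\le-\frac12\log(1-\lambda)$ for every $d$, by Lemma \ref{dual}(i). For fixed
$\lambda$ and large $d$, assuming independence can thus understate the
required number of layers by a factor of order $d$.
\end{rem}

\begin{rem}\label{vote}
Counting the labels of neighbors is not optimal. Take $K=2$ and let each layer
consist of copies of $\sK_{d,d}$. Let each side of a copy lie in one
community, and let the two sides agree in a fraction $(1+\lambda)/2$ of the
copies, symmetrically in the two communities. The neighbors of a node in one
layer then supply a single noisy bit. Even with their true labels, the best
rule based on the counts has exponent $-\frac12\log(1-\lambda^2)$ per layer.
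For $d=2$ and $\lambda=1/2$, its error probability falls to $1/n$ at
$T\approx6.95\log n$. Algorithm 2 needs only $T\approx4.72\log n$, for this
and every other model in the class.
\end{rem}

\subsubsection{Proof of Theorem \ref{explicit}}

We use two results of \cite{SSSZ}. Let $\kappa\ge0$ be a bounded symmetric
kernel on a probability space, and put
$\hom(G,\kappa)=\E\prod_{uv\in E(G)}\kappa(X_u,X_v)$, where the $X_v$ are
independent samples. If $\kappa$ is positive semidefinite and $G$ has degrees
$d_v$, then \cite[Theorem 1.14]{SSSZ} states that
\begin{equation}\label{clique}
\hom(G,\kappa)\le\prod_{v}\hom(\sK_{d_v+1},\kappa)^{1/(d_v+1)} .
\end{equation}
If $G$ is $d$-regular and triangle-free, then
\cite[Theorems 1.8 and 1.12]{SSSZ} give
\begin{equation}\label{biclique}
\hom(G,\kappa)\le\hom(\sK_{d,d},\kappa)^{|G|/(2d)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{explicit}]
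Let the samples be rate-one sign-changing paths on $[0,\beta]$ started from
$1$, and let $\kappa(X,X')=\exp(\theta\int_0^\beta X(s)X'(s)\,ds)$. This
kernel is the exponential of an inner product, so it is positive semidefinite.
By \eqref{FK} and the Perron--Frobenius theorem,
\[
\beta^{-1}\log\hom(G,\kappa)\to|G|\,(\cE(G,\theta)-1)
\qquad\text{as }\beta\to\infty .
\]
Hence \eqref{clique} gives
\begin{equation}\label{Eclique}
\cE(G,\theta)\le\frac1{|G|}\sum_v\cE(\sK_{d_v+1},\theta).
\end{equation}
Similarly, \eqref{biclique} gives $\cE(G,\theta)\le\cE(\sK_{d,d},\theta)$ for
$d$-regular triangle-free $G$.

Let $G'$ consist of two copies of $G$ in which some nodes are joined to their
twins. The maximizer $p$ in \eqref{energy} is sign symmetric, so the new edges
contribute nothing to $\mu(G',p\otimes p)$. Hence
$\cE(G',\theta)\ge\cE(G,\theta)$. By repeating this operation we can turn any
triangle-free graph of maximum degree at most $d$ into a $d$-regular
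triangle-free graph. Since $\sK_{d,d}$ is admissible, (b) follows.

Taking $G=\sK_k$ and joining all twins gives a $k$-regular graph $G'$. So
\eqref{Eclique} shows that $\cE(\sK_k,\theta)\le\cE(\sK_{k+1},\theta)$. This
monotonicity, \eqref{Eclique} and stochastic domination give
$\cE^*(\theta)\le\sum_k\nu_k\cE(\sK_{k+1},\theta)$. For the reverse
inequality, take $\lfloor N\nu_k/(k+1)\rfloor$ copies of $\sK_{k+1}$ for each
$k$, add isolated nodes until there are $N$ nodes, and let $N\to\infty$. These
graphs are admissible, and they also show that $\bar d$ is the mean of $\nu$.

Finally, the top eigenvector of $H_{\sK_r,\theta}$ depends only on the number
$j$ of minus signs. In the basis of normalized indicators of the values of
$j$, the operator is the stated tridiagonal matrix.
\end{proof}

\section{Conclusion and Future Works}\label{sec:concl}
Independence across layers is enough for a sharp theory of associative
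community detection in multiple sparse networks. Spectral clustering of the
sum is consistent whatever the dependence within layers, and one round of
counting neighborhoods makes it minimax optimal. The optimal exponent is
determined by a ground state energy, which for unrestricted layers is that of
a union of cliques.

\subsection{Future Works}
We have assumed a fixed number of equal communities, and it would be useful to
allow unequal sizes. Algorithm 2 also draws information from dissociative
layers, but Theorem \ref{affinity} does not quantify this, since the
correlation inequalities need $\theta\ge0$. Latent node features that persist
across layers violate (M1) and would need a different analysis. Finally, the
radius $R$ given by our proof is very large, and we do not know how large it
must be.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{dual}}
\begin{proof}
Admissible graphs are closed under disjoint unions and under adding isolated
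nodes. For a disjoint union with a product law, $\rho$ and $\mu$ are the
averages of their values on the parts, weighted by size. The same is true of
$\cE$.

(i) Monotonicity is clear. Given $(G,p)$ and $(G',p')$, the union of $|G'|$
copies of the first and $|G|$ copies of the second shows that $\rho^*$ is
midpoint concave. Being bounded, it is concave and continuous. The uniform law
gives $\rho^*(\mu)=1$ for $\mu\le0$. If $G$ has average degree $d>\mu>0$,
then independent signs of mean $\sqrt{\mu/d}$ have $\mu(G,p)=\mu$ and
$\rho(G,p)=\sqrt{1-\mu/d}$. This gives the lower bound.

For the strict upper bound, let $v$ be a uniform node, $x\sim p$, and
$M=\E_p[x_v\mid x_u,\ u\ne v]$. Then
$\rho(G,p)=\E\sqrt{1-M^2}\le1-\frac12(\E|M|)^2$. For admissible $G$ and any
$D$,
\[
\mu(G,p)=\E\Big[M\sum_{u\sim v}x_u\Big]\le D\,\E|M|+\sum_{k>D}k\nu_k .
\]
Choose $D$ so that the last sum is at most $\mu/2$. It follows that
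$\rho^*(\mu)\le1-\mu^2/(8D^2)$.

(ii) By \eqref{energy}, $\rho^*(\mu)\le\cE^*(\theta)-\theta\mu/2$ for every
$\theta\ge0$. Now let $-\theta/2\le0$ be a supergradient of $\rho^*$ at $\mu$.
For admissible $G$ and any $\mu'<\mu(G,p)$,
\[
\rho(G,p)\le\rho^*(\mu')\le\rho^*(\mu)-\frac\theta2(\mu'-\mu).
\]
Letting $\mu'\uparrow\mu(G,p)$ gives
$\cE^*(\theta)\le\rho^*(\mu)+\theta\mu/2$. The second inequality holds for all
$\mu'<\bar d$, and letting $\mu'\uparrow\bar d$ in it gives the bound on
$\theta$.

(iii) Take $\lfloor N\,\pr(G=g)\rfloor$ copies of each possible value $g$, and
add isolated nodes until there are $N|G|$ nodes. This graph is admissible. Its
energy tends to $\E\,\cE(G,\theta)$ as $N\to\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{conc}}
We use the following result of Bilu and Linial \cite[Lemma 3.3]{BL}. Let
$\mathbf X$ be a symmetric matrix with zero diagonal whose rows have
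$\ell_1$-norm at most $\Delta$. Suppose that $0<\alpha\le\Delta$ and that
$|\one_U^\top\mathbf X\one_V|\le\alpha\sqrt{|U||V|}$ for all disjoint $U,V$.
Then $\|\mathbf X\|\le C\alpha(1+\log(\Delta/\alpha))$, with $C$ absolute.

\begin{proof}
Condition on the orbit of each layer under the permutations in (M2). The
layers are then fixed graphs relabeled by independent uniform permutations
$\sigma_t$ that preserve the communities. Let $\bar\vS$ be the conditional mean
of $\vS$. Off the diagonal it equals $\vZ(\sum_t\hat\vB^{(t)})\vZ^\top$, where
$\hat\vB^{(t)}$ holds the observed edge densities of the blocks. The matrices
$m\hat\vB^{(t)}$ are independent, have entries in $[0,2D]$ and have means
$m\vB^{(t)}$. By Chebyshev's inequality,
$\|\bar\vS-\vP\|=O_P(\sqrt T)+O(T/n)$.

We apply the result above to $\vS-\bar\vS$ with $\Delta=2DT$ and
$\alpha=\eta T$, where $\eta\in(0,1)$ is arbitrary. Let $U$ and $V$ be disjoint
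sets of sizes $u\le v$. Put $Y=\one_U^\top\vS\one_V$, and let $\bar Y$ be its
conditional mean. Both lie in $[0,DTu]$, so the required bound is automatic if
$u\le(\eta/D)^2v$. It therefore suffices to show that, with probability
$1-o(1)$,
\begin{equation}\label{disc}
|Y-\bar Y|\le\kappa Tv\quad\text{for all such }U,V,\qquad
\text{where }\kappa=\eta^2/D .
\end{equation}
Let $\gamma\le1/(4K)$ be a small constant that depends on $K$, $D$ and
$\kappa$.

\emph{Small sets, $v\le\gamma n$.} Expose $\sigma_t$ on $V$, and then on $U$ one
node at a time. Each new image is uniform on at least $m/2$ positions, of
which at most $Dv$ are adjacent to $\sigma_t(V)$. So $Y$ is stochastically
dominated by $D$ times a $\mathrm{Binomial}(Tv,2KDv/n)$ variable. For small
$\gamma$ this gives $\bar Y\le\kappa Tv$ and
\[
\pr(Y>\kappa Tv)\le\Big(\frac{2eKD^2v}{\kappa n}\Big)^{\kappa Tv/D}
\le\Big(\frac vn\Big)^{\kappa Tv/(2D)} .
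\]
There are at most $(en/v)^{2v}\le(n/v)^{4v}$ pairs $(U,V)$ with $|V|=v$. Once
$T\ge12D/\kappa$, the total failure probability is at most
$\sum_{v\le\gamma n}(v/n)^{2v}\le1/n$.

\emph{Large sets, $v>\gamma n$.} Exchanging two values of one $\sigma_t$ changes
$Y$ by at most $2D$. Exposing the $Tn$ values one at a time therefore gives a
martingale with increments bounded by $2D$. By Azuma's inequality,
\eqref{disc} fails for a given pair with probability at most
$2\exp\{-\kappa^2\gamma^2Tn/(8D^2)\}$. There are at most $3^n$ pairs, and
$T\to\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{refine}}
\begin{proof}
The layers outside $\cT_0$ are independent of $\tilde z$ and of each other.
Fix $b\ne a$. For a graph $G$ and a labeling $y$, put
\[
g_j(G,y)=\bigg(\frac{N_b(\tau_j)+\sqrt n}{N_a(\tau_j)+\sqrt n}\bigg)^{1/2},
\]
with types and counts computed from $(G,y)$. If $\hat z_i=b$, then
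$\prod_{t\notin\cT_0}g_i(G^{(t)},\tilde z)\ge1$. By Markov's inequality and
independence, it suffices to bound $\E g_i(G,\tilde z)$ for a single truncated
layer $G$. There are at most $C$ types, and changing one label changes each
count by at most $C$.

Let $y$ be $\tilde z$ with the label of $i$ set to $a$. This does not change
$\tau_i$, so $g_i(G,\tilde z)\le(1+Cn^{-1/2})\,g_i(G,y)$. The set
$S=\{j:y_j=z_j=a\}$ contains $i$ and has at least $m(1-K\delta)$ elements.
Exchanging two of its elements preserves both $y$ and $z$. By (M2), $\E g_j(G,y)$
is therefore the same for all $j\in S$. Hence, with counts computed from $y$,
\[
\E g_i(G,y)\le\frac1{|S|}\,\E\sum_{j:\ y_j=a}g_j(G,y)
\le\frac1{|S|}\,\E\sum_\tau\sqrt{N_a(\tau)\big(N_b(\tau)+\sqrt n\big)} .
\]
Each of these counts differs by at most $C\delta n$ from the one computed from
$z$. So the last sum is at most
$m\,\hat\rho^{\,ab}_R(G,z)+Cn(\sqrt\delta+n^{-1/4})$. Since
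$\hat\rho^{\,ab}_R\le1$, the lemma follows.
\end{proof}

\end{document}
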